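\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Limit of Stochastic Mirror Descent:\\ Minimax Rates for Causal Updates\\ under Cumulative Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear model, stochastic mirror descent (SMD) moves its mirror variable along the current input, by an amount computed from the data seen so far. We study how fast any rule of this form can identify the weight vector, in dimension at least two and for strongly convex potentials with Lipschitz gradient. Suppose that the noise is white Gaussian, the inputs are bounded, and the eigenvalues of their Gram matrix at time $n$ lie between $n/\kappa$ and $n$, up to an additive constant. We show that the minimax mean-square error has order $n^{-\min\{1,2/(\kappa-1)\}}$, with a gap of $\log^2 n$ at $\kappa=3$ only. Hence, once the condition number exceeds three, no loss and no adaptive step size gives the least-squares rate $1/n$. We also find the exact order when the smallest eigenvalue grows regularly but sublinearly. The lower bound is a bias that persists without noise, and the rule that matches it stores the Gram matrix. Finally, we construct a single persistently exciting input sequence in the plane on which SMD is inconsistent at almost every weight vector, for all differentiable strongly convex potentials, a broad class of convex losses, and all deterministic Robbins--Monro step sizes. This disproves a mean-square convergence theorem of Azizan and Hassibi as stated.
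\end{abstract}

\section{Introduction}

Stochastic mirror descent (SMD) \cite{NY} leaves its user three choices: a potential, a loss, and a sequence of step sizes. Azizan and Hassibi \cite{AH} study it as an estimator in a noisy linear model. Their risk-sensitive analysis embeds SMD in a larger family of recursions, driven by arbitrary causal predictions, and suggests a symmetric variant. They also state that SMD with Robbins--Monro step sizes converges in mean square as soon as the smallest eigenvalue of the input Gram matrix diverges \cite[Theorem~11]{AH}. This would make SMD consistent under the same excitation as least squares.

All these recursions have one feature in common: the coefficient of each input is fixed before the next input arrives. Our main contribution is to find what this feature costs. Given bounds on the eigenvalues of the Gram matrix, we determine the order of the worst-case error of the best such recursion, for every smooth and strongly convex potential, apart from a logarithmic gap in one boundary case. The rate is polynomially slower than that of least squares already for a constant condition number $\kappa>3$. The closest earlier results \cite{CG,Guo,YZ} concern the consistency of one linear algorithm with one step-size rule. Ours give matching rates over all nonlinear and data-dependent rules of this form.

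Section~\ref{sec:background} defines the rules and the inputs, and reviews earlier work. Section~\ref{sec:main} states and proves the minimax rates. Section~\ref{sec:other} gives the counterexample, which needs no smoothness of the mirror map, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}

We work with the model
\begin{equation}
y_i=x_i^Tw+v_i,\qquad i\ge1,
\end{equation}
where $w\in\R^p$ is unknown, $p\ge2$, and the inputs $x_i$ are deterministic. The law of the noise does not depend on the inputs. The noise is \emph{white} if the $v_i$ are centered and uncorrelated, with common variance $\sigma^2$. Given a potential $\psi$, a loss $\ell$ and a starting point $w_0$, SMD is the recursion
\begin{equation}\label{smd}
\nabla\psi(w_i)=\nabla\psi(w_{i-1})+\eta_ix_i\,\ell'(y_i-x_i^Tw_{i-1}).
\end{equation}
The choice $\psi=\frac12\|\cdot\|^2$ gives stochastic gradient descent (SGD).

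\subsection{Potentials and Bregman Divergence}

A \emph{potential} is a differentiable, strongly convex function on $\R^p$. By rescaling we take its modulus to be one:
\begin{equation}\label{mono}
\|u-u'\|^2\le(u-u')^T(\nabla\psi(u)-\nabla\psi(u')).
\end{equation}
Then $\nabla\psi$ is a continuous bijection with a $1$-Lipschitz inverse. We call $\psi$ \emph{$L$-smooth} if $\nabla\psi$ is $L$-Lipschitz. We write $\theta_i=\nabla\psi(w_i)$ and $\theta_*=\nabla\psi(w)$.

The Bregman divergence $D_\psi(u,u')=\psi(u)-\psi(u')-\nabla\psi(u')^T(u-u')$ lies between $\frac12\|u-u'\|^2$ and $\frac12\|\nabla\psi(u)-\nabla\psi(u')\|^2$. The three-point identity (see \cite[Section~II-A]{AH}) therefore gives
\begin{multline}\label{threepoint}
D_\psi(w,w_i)\le D_\psi(w,w_{i-1})+\tfrac12\|\theta_i-\theta_{i-1}\|^2\\
-(\theta_i-\theta_{i-1})^T(w-w_{i-1}).
\end{multline}

\subsection{Causal Rules}\label{sec:rules}

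A \emph{causal rule} is a recursion
\begin{equation}\label{rule}
\nabla\psi(w_i)=\nabla\psi(w_{i-1})+a_ix_i,
\end{equation}
where the scalar $a_i$ is any measurable function of $(x_j,y_j)_{j\le i}$ and of an independent random seed, with $\E|a_i|<\infty$. Memory and computation are unrestricted.

Subject to this integrability, \eqref{rule} contains \eqref{smd} with any loss and with data-dependent step sizes of either sign. Conversely, for square loss and i.i.d.\ Gaussian noise, every causal rule has the form \eqref{smd}, with $\eta_i=a_i/(y_i-x_i^Tw_{i-1})$. The class also contains the recursions $a_i=\eta\,\ell'(y_i-z_i)$ with causal predictions $z_i$ from \cite[Lemma~8]{AH}, and the symmetric SMD of that paper, for which $a_i=\eta(\ell'(y_i)-\ell'(x_i^Tw_{i-1}))$.

At a fixed horizon $n$, the class covers further methods. SGD with momentum or iterate averaging \cite{PJ}, with deterministic momentum and averaging weights, outputs $w_0+\sum_{i\le n}c_{n,i}a_ix_i$ with causal $a_i$ and deterministic $c_{n,i}$. This is the $n$th iterate of the causal rule with coefficients $c_{n,i}a_i$.

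\subsection{Excitation}

Let $S_n=\sum_{i\le n}x_ix_i^T$. In \cite{AH} the inputs are called persistently exciting if $\lambda_{\min}(S_n)\to\infty$. We use a quantitative version of this condition.

A \emph{profile} is a sequence $\lambda_n=d_1+\dots+d_n$, with $\lambda_0=0$, such that $1>d_1\ge d_2\ge\dots>0$ and $i^\alpha d_i$ is nondecreasing for some $\alpha\in[0,1)$. We put $d_\infty=\lim d_i$. Note that $id_i$ is nondecreasing, and that
\begin{equation}\label{profile}
\lambda_n\ge nd_n\ge d_1n^{1-\alpha},\qquad \lambda_{2n}\le2\lambda_n .
\end{equation}
Fix a profile and a constant $B\ge2p$. Let $\X$ be the set of input sequences such that, for all $n$,
\begin{equation}\label{class}
\|x_n\|^2\le B,\qquad(\lambda_n-B)I\preceq S_n\preceq(n+B)I .
\end{equation}
The main example is $\lambda_n=n/\kappa$ with $\kappa>1$, for which the condition number of $S_n$ is at most $\kappa+o(1)$. Condition \eqref{class} is cumulative, as is the one in \cite{AH}. It requires neither excitation in every window of fixed length nor convergence of $S_n/n$. Under white noise, least squares has mean-square error $\sigma^2\tr S_n^{-1}=O(1/\lambda_n)$ on $\X$.

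\subsection{Known Results}

The best understood causal rule is SGD with square loss and $\eta_i=1/r_i$, where $r_i=1+\tr S_i$. Suppose that the condition number of $S_n$ is $O(\log^sr_n)$. Under regularity assumptions on the noise and on $r_n$, this algorithm is strongly consistent for $s\le1/3$ \cite{Guo} and, as Yao and Zhang recently showed, for all $s<1$ \cite{YZ}. Chen and Guo showed that it can fail for $s>1$ \cite{CG}. Their example already separates this algorithm from least squares, but it does not address other step sizes, losses or potentials.

Slowly turning inputs are a classical source of slow convergence for linear gradient estimators. See \cite{SM,CMP} for decay rates under excitation in fixed windows, and \cite{BO} for stability without it. Our inputs also turn slowly, but the direction of each turn is chosen against the rule. Lower bounds for algorithms that stay in the span of their inputs \cite{WV} have a different source. Here the inputs soon span $\R^p$, and the obstacle is causality.

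\section{Main Results}\label{sec:main}

\subsection{Minimax Rates of Causal Rules}

For i.i.d.\ standard Gaussian noise, define
\[
\mathcal R_n=\inf_{\text{causal rules}}\ \sup_{\{x_i\}\in\X}\ \sup_{\|w-w_0\|\le1}\E\|w_n-w\|^2 .
\]
The infimum is taken separately for each $n$, so it includes the horizon-dependent rules of Section~\ref{sec:rules}. The quantity that governs $\mathcal R_n$ is
\begin{equation}\label{rho}
\rho_n=\exp\Big(-\sum_{i=1}^n\frac{d_i}{i-\lambda_i}\Big).
\end{equation}
In this section, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $p$, $B$, $L$, $\sigma$ and the profile.

\begin{theorem}[Minimax Rate]\label{thm:main}
Let $p\ge2$, let $\psi$ be an $L$-smooth potential, and fix a profile.
\begin{enumerate}
\item If $d_\infty<1/3$, then $\mathcal R_n\asymp\rho_n^2$.
\item If $d_\infty>1/3$, then $\mathcal R_n\asymp1/n$.
\item If $d_\infty=1/3$, then $c/n\le\mathcal R_n\le C\log^2(2n)/n$.
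\end{enumerate}
The upper bounds are attained by one rule for all $n$, and hold for any white noise.
\end{theorem}

For $d_i\equiv1/\kappa$, the terms in \eqref{rho} equal $1/((\kappa-1)i)$. This gives the following.

\begin{corollary}[Bounded Condition Number]\label{cor:kappa}
In the setting of Theorem~\ref{thm:main}, let $\lambda_n=n/\kappa$ with $\kappa>1$ and $\kappa\ne3$. Then
\[
\mathcal R_n\asymp n^{-\min\{1,\,2/(\kappa-1)\}} .
\]
\end{corollary}

The exponent depends on neither the dimension nor the potential. At $\kappa=21$, for instance, reaching mean-square error $\varepsilon$ takes order $\varepsilon^{-10}$ samples, against order $\varepsilon^{-1}$ for least squares.

A slight loss of excitation costs much more. Take $d_i=\log^{-s}(i+i_0)$ with $s>0$ and $i_0$ large, so that $\lambda_n\sim n/\log^sn$. Theorem~\ref{thm:main} gives
\[
\mathcal R_n=\begin{cases}
\exp\big(-\frac{2+o(1)}{1-s}\log^{1-s}n\big),&s<1,\\
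\Theta(\log^{-2}n),&s=1,\\
\Theta(1),&s>1,
\end{cases}
\]
whereas least squares has error $O(n^{-1}\log^sn)$.

The lower bound comes from a stronger statement about the bias. It holds for every potential and every noise law, including zero noise, and even if the rule is designed with knowledge of $w$.

\begin{theorem}[Unavoidable Bias]\label{thm:lower}
Let $p\ge2$, and fix a profile, a potential, a noise law, a causal rule and $w\ne w_0$. There is a deterministic input sequence in $\X$ such that, for all $n$,
\[
\|\E\theta_n-\theta_*\|^2\ge\tfrac12\rho_n^2\,\|\theta_0-\theta_*\|^2 .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}

We prescribe the eigenvalues of the Gram matrix in a plane. This leaves two choices for each new input, one on each side of the current principal axis. The rule has to position itself before it learns the side. The following lemma describes the two choices.

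\begin{lemma}\label{lem:rankone}
Let $G=\mathrm{diag}(b+g,b)$, let $0<h<q<g$, and let
\[
u^\pm=\Big(\sqrt{q(g-h)/g},\ \pm\sqrt{h(g+q)/g}\Big)^T.
\]
For $u=u^\pm$ we have $\|u\|^2=q+h$, and $G+uu^T$ has eigenvalues $b+g+q$ and $b+h$. Let $\delta$ and $\gamma$ be the acute angles that $\R u$ makes with the principal axes of $G$ and of $G+uu^T$, respectively. Then
\begin{equation}\label{tangents}
\tan^2\delta=\frac{h(g+q)}{q(g-h)},\qquad\tan^2\gamma=\frac{h(g-h)}{q(g+q)},
\end{equation}
and $\cos\delta\ge(1-h/g)\cos\gamma$.
\end{lemma}

\begin{proof}
We may take $b=0$. The values of $\|u\|^2$ and $\tan^2\delta$ are immediate. The matrix $G+uu^T$ has trace $g+q+h$ and determinant $h(g+q)$, which gives its eigenvalues.

Let $(t_1,t_2)$ be the coordinates of $u$ in its eigenbasis. Then $t_1^2+t_2^2=q+h$. Since $G$ is singular, we also have $t_1^2/(g+q)+t_2^2/h=1$. Solving these two equations,
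\[
t_1^2=\frac{q(g+q)}{g+q-h},\qquad t_2^2=\frac{h(g-h)}{g+q-h}.
\]
This gives $\tan^2\gamma$, and also
\[
\frac{\cos^2\delta}{\cos^2\gamma}=\Big(1-\frac hg\Big)\Big(1-\frac h{g+q}\Big)\ge\Big(1-\frac hg\Big)^2.\qedhere
\]
\end{proof}

\emph{The inputs.} Choose a plane $\Pi$ through the origin containing $\mu_0=\theta_0-\theta_*$, and an orthonormal basis $f_1,\dots,f_{p-2}$ of $\Pi^\perp$. Put $q=p-1$, and call the times $(j-1)q<i\le jq$ \emph{period $j$}. Define
\[
h_j=\lambda_{jq}-\lambda_{(j-1)q},\qquad g_j=(j+1)q-\lambda_{jq}.
\]
Then $0<h_{j+1}\le h_j<q<g_j\le(j+1)q$.

The first input of period $j$ is a vector $u_j\in\Pi$. The others, if $p>2$, are $\sqrt{h_j}f_1,\dots,\sqrt{h_j}f_{p-2}$. Let $G_j=\sum_{k\le j}u_ku_k^T$, acting on $\Pi$. We take $u_1\perp\mu_0$ with $\|u_1\|^2=g_1$. For $j\ge2$, we take $u_j$ to be one of the vectors $u^\pm$ of Lemma~\ref{lem:rankone}, written in an eigenbasis of $G_{j-1}$, with $g=g_{j-1}$ and $h=h_j$. By induction, whatever the signs, $G_j$ has eigenvalues
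\[
(j+1)q-\lambda_q\quad\text{and}\quad\lambda_{jq}-\lambda_q,
\]
whose difference is $g_j$.

If $n$ is in period $j$, then $S_n$ equals $G_j$ on $\Pi$, and its eigenvalues on $\Pi^\perp$ lie in $[\lambda_{(j-1)q},\lambda_{jq}]$. Hence $(\lambda_n-q)I\preceq S_n\preceq(n+2q)I$. Also $\|x_n\|^2\le2q$. So every choice of signs gives a sequence in $\X$.

\emph{The angles.} For $j\ge2$, let $\delta_j$ and $\gamma_j$ be the angles of Lemma~\ref{lem:rankone} for $u_j$. Put $\gamma_1=0$, since $u_1$ spans the principal axis of $G_1$. We claim that the current direction lies between the two candidates for the next one:
\begin{equation}\label{between}
\gamma_j\le\delta_{j+1}.
\end{equation}
This is clear for $j=1$. For $j\ge2$, \eqref{tangents} and the upper bounds on $g_{j-1}$ and $g_j$ give
\[
\tan^2\gamma_j\le\frac{h_j}q\cdot\frac j{j+1},\qquad
\tan^2\delta_{j+1}\ge\frac{h_{j+1}}q\cdot\frac{j+2}{j+1}.
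\]
Since $d_{i+q}\ge d_i\,i/(i+q)$, we have $h_{j+1}/h_j\ge(j-1)/j\ge j/(j+2)$. This proves \eqref{between}.

\emph{The signs.} Let $\mu_j$ be the orthogonal projection of $\E\theta_n-\theta_*$ onto $\Pi$, for $n$ in period $j$. By \eqref{rule}, it is the same for all such $n$, and $\mu_j-\mu_{j-1}\in\R u_j$. Therefore
\[
\xi_j:=\dist(\mu_j,\R u_j)=\dist(\mu_{j-1},\R u_j),
\]
and $\xi_1=\|\mu_0\|$. By causality, $\mu_j$ does not depend on the sign chosen for $u_{j+1}$. We choose the sign that maximizes $\dist(\mu_j,\R u_{j+1})$.

Write $\mu_j=(P,Q)$ in the eigenbasis of $G_j$. The distance from $\mu_j$ to the line at signed angle $\phi$ from the principal axis is $|Q-P\tan\phi|\cos\phi$. Our choice of sign and \eqref{between} thus give
\[
\frac{\xi_{j+1}}{\cos\delta_{j+1}}=|Q|+|P|\tan\delta_{j+1}\ge\frac{\xi_j}{\cos\gamma_j}.
\]
With the last assertion of Lemma~\ref{lem:rankone}, this becomes
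\begin{equation}\label{step}
\frac{\xi_{j+1}}{\cos\gamma_{j+1}}\ge\Big(1-\frac{h_{j+1}}{g_j}\Big)\frac{\xi_j}{\cos\gamma_j}.
\end{equation}
Since $i-\lambda_i$ is increasing,
\begin{align*}
-\log\Big(1-\frac{h_{j+1}}{g_j}\Big)&\le\frac{h_{j+1}}{g_j-h_{j+1}}\le\frac{h_j}{jq-\lambda_{jq}}\\
&\le\sum_{(j-1)q<i\le jq}\frac{d_i}{i-\lambda_i}.
\end{align*}
Finally, $\cos\gamma_j\ge2^{-1/2}$ by \eqref{tangents}. Iterating \eqref{step}, we obtain for $n$ in period $j$
\[
\|\E\theta_n-\theta_*\|\ge\xi_j\ge2^{-1/2}\rho_{(j-1)q}\|\mu_0\|\ge2^{-1/2}\rho_n\|\mu_0\|.
\]
This proves Theorem~\ref{thm:lower}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the lower bounds. By smoothness, Jensen's inequality, Theorem~\ref{thm:lower} and \eqref{mono}, we have $\mathcal R_n\ge\rho_n^2/(2L^2)$. The bound $\mathcal R_n\ge c/n$ is the usual two-point argument. For any sequence in $\X$, two weight vectors at distance $(n+B)^{-1/2}$ give laws of $(y_1,\dots,y_n)$ with relative entropy at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So every estimator has mean-square error at least $1/(16(n+B))$ at one of the two.

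For the upper bounds, suppose first that the target is known. We must then drive a given vector to zero by causal moves along the inputs. The next lemma does so at the rate allowed by Theorem~\ref{thm:lower}. It uses the resolvent of $S_n$ at a moving point above the spectrum, a device familiar from the barrier method of Batson, Spielman and Srivastava \cite{BSS}.

\begin{lemma}\label{lem:steer}
Let $\{x_i\}\in\X$ and $k\ge1$. For $n\ge k$ put $M_n=(n+k+2B)I-S_n$. Given $e_k\in\R^p$, define
\begin{equation}\label{steer}
e_n=e_{n-1}-x_nx_n^T(M_{n-1}+I)^{-1}e_{n-1},\qquad n>k.
\end{equation}
Then $\|e_n\|\le C(\rho_n/\rho_k)\|e_k\|$ for all $n\ge k$, with $C$ independent of $k$.
\end{lemma}

\begin{proof}
By \eqref{class}, we have $(k+B)I\preceq M_n\preceq m_nI$, where $m_n=n-\lambda_n+k+3B$. Since $M_n=M_{n-1}+I-x_nx_n^T$, the recursion reads $e_n=M_n(M_{n-1}+I)^{-1}e_{n-1}$. In the variable $z_n=M_n^{-1}e_n$, the current input disappears:
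\[
z_n=(M_{n-1}+I)^{-1}M_{n-1}z_{n-1}.
\]
This matrix is symmetric, with norm at most $m_{n-1}/(m_{n-1}+1)=m_{n-1}/(m_n+d_n)$. Hence
\begin{align*}
\|e_n\|\le m_n\|z_n\|&\le m_k\|z_k\|\prod_{i=k+1}^n\frac{m_i}{m_i+d_i}\\
&\le3\|e_k\|\exp\Big(-\sum_{i=k+1}^n\frac{d_i}{m_i+d_i}\Big),
\end{align*}
where we used $m_k\le3(k+B)$. To compare this with \eqref{rho}, note that $i-\lambda_i\ge(1-d_1)i$, so that
\[
\frac{d_i}{i-\lambda_i}-\frac{d_i}{m_i+d_i}\le\frac{k+3B+1}{(1-d_1)^2\,i^2}.
\]
The sum of the right side over $i>k$ is bounded uniformly in $k$.
\end{proof}

The actual target is unknown, so we estimate it at dyadic times and run one copy of \eqref{steer} for each correction. Let
\[
\hat w_k=w_0+(S_k+2BI)^{-1}\sum_{i\le k}x_i(y_i-x_i^Tw_0).
\]
Then $\hat w_k-w=(S_k+2BI)^{-1}\big(2B(w_0-w)+\sum_{i\le k}x_iv_i\big)$. For white noise and $\|w-w_0\|\le1$, it follows that
\begin{equation}\label{ridge}
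\E\|\hat w_k-w\|^2\le\frac{4B^2}{(\lambda_k+B)^2}+\frac{p\sigma^2}{\lambda_k+B}\le\frac C{\lambda_k}.
\end{equation}
Put $\hat\theta_{-1}=\theta_0$ and $\hat\theta_j=\nabla\psi(\hat w_{2^j})$ for $j\ge0$. Let $e^{(j)}_n$ follow \eqref{steer} with $k=2^j$, starting from $\hat\theta_{j-1}-\hat\theta_j$. For $2^J\le n<2^{J+1}$, define
\begin{equation}\label{optimal}
\theta_n=\hat\theta_J+\sum_{j=0}^Je^{(j)}_n .
\end{equation}
Starting a new copy does not change the right side. Thus $\theta_n-\theta_{n-1}=\sum_{2^j<n}(e^{(j)}_n-e^{(j)}_{n-1})$ is a multiple of $x_n$ that depends only on the available data. So \eqref{optimal} is a causal rule.

By \eqref{ridge}, \eqref{profile} and smoothness, $\hat\theta_j-\theta_*$ and $\hat\theta_{j-1}-\hat\theta_j$ both have second moment at most $C/\lambda_{2^j}$. Also $\rho_n/\rho_{2^J}\ge c$. Lemma~\ref{lem:steer} and Minkowski's inequality now give
\begin{equation}\label{sum}
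\big(\E\|w_n-w\|^2\big)^{1/2}\le C\rho_n\sum_{j=0}^J\frac1{\rho_{2^j}\sqrt{\lambda_{2^j}}}.
\end{equation}

Let $\beta=d_\infty/(1-d_\infty)$. The $i$th term in \eqref{rho} equals $(\beta+o(1))/i$ and is at least $\beta/i$. Therefore $\rho_k=k^{-\beta+o(1)}$, and $\rho_n/\rho_k\le C(k/n)^\beta$ for $k\le n$.

If $d_\infty=0$, the sum in \eqref{sum} is bounded because $\beta=0$ and $\lambda_k\ge d_1k^{1-\alpha}$. If $0<d_\infty<1/3$, it is bounded because $\beta<1/2$ and $\lambda_k\ge d_\infty k$. If $d_\infty\ge1/3$, the right side of \eqref{sum} is at most $Cn^{-\beta}\sum_{j\le J}2^{j(\beta-1/2)}$. This is $O(n^{-1/2})$ for $\beta>1/2$ and $O(n^{-1/2}\log2n)$ for $\beta=1/2$. Theorem~\ref{thm:main} follows.\hfill$\square$

\subsection{Comparison with Plain SGD}

The rule \eqref{optimal} stores $S_n$, and its purpose is to show that Theorem~\ref{thm:lower} is sharp. In the plane and for large $\kappa$, the lower bound is also nearly met by the classical algorithm of \cite{CG}. All the additional freedom of causal rules can at best replace $\kappa+3$ by $\kappa-1$ in the exponent.

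\begin{proposition}\label{prop:sgd}
Let $p=2$ and $\lambda_n=n/\kappa$, and let the noise be white. For all inputs in $\X$ and $\|w-w_0\|\le1$, SGD with $\ell(t)=t^2/2$ and $\eta_i=1/r_i$, $r_i=1+\tr S_i$, satisfies $\E\|w_n-w\|^2\le Cn^{-2/(\kappa+3)}$.
\end{proposition}

\begin{proof}
Note that $r_n\asymp n$, and put $b=2/(\kappa+3)$. Consider the noiseless error recursion from a time $k\ge0$, namely $e_i=e_{i-1}-s_ix_i/r_i$ with $s_i=x_i^Te_{i-1}$. The norms $\|e_i\|$ are nonincreasing. Fix $n$ and let $T_i=e_{i-1}-e_n$, so that $s_ix_i=r_i(T_i-T_{i+1})$. As in the standard proof of Hardy's inequality, we use $2(T_i-T_{i+1})^TT_i\ge\|T_i\|^2-\|T_{i+1}\|^2$ to get
\[
(x_i^Te_n)^2=(s_i-x_i^TT_i)^2\le s_i^2-r_{i-1}\|T_i\|^2+r_i\|T_{i+1}\|^2 .
\]
Summing over $k<i\le n$, with $T_{n+1}=0$, yields
\[
e_n^TS_ne_n\le Q_n:=r_k\|e_k\|^2+\sum_{k<i\le n}s_i^2 .
\]
Let $W_n=\|e_n\|^2+2Q_n/r_n$. Direct computation gives
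\[
W_n-W_{n-1}=\frac{\|x_n\|^2s_n^2}{r_n^2}-\frac{2\|x_n\|^2}{r_n}\cdot\frac{Q_{n-1}}{r_{n-1}} .
\]
For large $n$ we have $r_n/\lambda_{\min}(S_n)\le\kappa+1+C/n$, and hence $W_n\le(\kappa+3+C/n)Q_n/r_n$. So, for all $n>k$ and a larger $C$,
\[
W_n\le\big(1-b\|x_n\|^2/r_n+C/n^2\big)W_{n-1}.
\]
Since $\|x_n\|^2/r_n=\log(r_n/r_{n-1})+O(n^{-2})$ and $W_k=3\|e_k\|^2$, we get $\|e_n\|^2\le C(r_k/r_n)^b\|e_k\|^2$.

The noise adds the uncorrelated vectors $x_kv_k/r_k$ to the error. By linearity, $\E\|w_n-w\|^2\le Cn^{-b}(1+\sum_{k\le n}k^{b-2})\le Cn^{-b}$.
\end{proof}

\section{Inconsistency for General Potentials}\label{sec:other}

The inputs in Theorem~\ref{thm:lower} depend on the rule and on $w$, and passing from the bias to the mean-square error used smoothness. For SMD with deterministic square-summable step sizes, both restrictions can be removed in the regime where $\rho_n$ does not tend to zero.

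\begin{theorem}\label{thm:universal}
Let $p=2$, let the noise be i.i.d.\ standard Gaussian, and fix a profile with $\sum d_i/i<\infty$. There is a sequence of unit vectors, with $S_n\succeq\lambda_nI$ for all large $n$, that has the following property. Take any potential, any $w_0$, and any deterministic $\eta_i\ge0$ with $\sum\eta_i^2<\infty$. Take any differentiable, convex, non-affine loss with $\E\ell'(v_1)=0$ and $\E\ell'(v_1+t)^2<\infty$ for all $t$. Then the set of $w$ for which the iterates \eqref{smd} converge to $w$ in probability has Lebesgue measure zero.
\end{theorem}

These inputs are persistently exciting in the sense of \cite{AH}, and one may take $\lambda_n\sim n/\log^sn$ for any $s>1$. So \cite[Theorem~11]{AH} is false as stated. It remains false if the potential, a loss of the above kind and the step sizes are tuned to the entire input sequence.

\begin{proof}
\emph{The inputs.} Define nonincreasing angles $\delta_k\in(0,\pi/4]$ by $\sin^2\delta_k=\min\{2^{2-k}\lambda_{2^k},1/2\}$. Since $\sum_k2^{-k}\lambda_{2^k}\le2\sum_id_i/i$, we have $\sum\delta_k^2<\infty$. On \emph{block $k$}, the times $2^k\le i<2^{k+1}$, let
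\[
x_i=u_k=(\cos\delta_k,\ (-1)^k\sin\delta_k)^T.
\]
For $k$ large and $n$ in block $k$, the two preceding blocks give $\lambda_{\min}(S_n)\ge2^{k-2}(1-\cos2\delta_k)=2\lambda_{2^k}\ge\lambda_n$.

The gradient of a differentiable convex function on $\R^2$ is differentiable almost everywhere, by Mignot's theorem \cite[Theorem~12.65]{RW}. So, for almost every $t$, it is differentiable at almost every point of the line $\{t\}\times\R$. We show that such a line contains at most one point at which SMD is consistent. The set of all points of consistency is Borel, so Fubini's theorem then finishes the proof. Suppose that $w\ne w'$ are two such points on $\{t\}\times\R$. Superscripts denote coordinates.

\emph{A set that must be crossed.} Let $R=D_\psi(w,w')+2$, and let $\Omega$ be the compact set $\{u:D_\psi(w,u)\le4R\}$. Let $U$ consist of the points $u$ in the closed middle third of $[w,w']$ such that
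\[
\|\nabla\psi(u')-\nabla\psi(u)\|\le H\|u'-u\|\quad\text{for all }u'\in\Omega .
\]
Each point of differentiability has this property for some $H$. So we can fix $H$ such that the closed set $U$ has positive length. By \eqref{mono}, the compact set $Z=\partial_2\psi(U)$ has measure $|Z|>0$, and it lies strictly between $\partial_2\psi(w)$ and $\partial_2\psi(w')$.

For $u\in U$ and $u'\in\Omega$, put $\Delta=u'-u$ and $\Theta=\nabla\psi(u')-\nabla\psi(u)$. Then $\|\Delta\|\le\|\Theta\|$ and $\|\Theta\|^2\le H^2\|\Delta\|^2\le H^2\Delta^T\Theta$. Hence
\begin{equation}\label{mixed}
\|\Theta\|\le H^2\big(|\Delta^{(1)}|+|\Theta^{(2)}|\big).
\end{equation}

Let $N=2^K-1$ with $K$ large. Let $A$ be the event that $D_\psi(w,w_N)\le R-1$ and that $Z$ lies strictly between $\theta_N^{(2)}$ and $\partial_2\psi(w)$. It occurs whenever $w_N$ is close to $w'$, so it has positive probability when the weight vector is $w'$. The Gaussian laws of $(y_1,\dots,y_N)$ are mutually absolutely continuous, so it also has positive probability when the weight vector is $w$. From now on the weight vector is $w$, we condition on $A$, and constants do not depend on $K$.

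\emph{An energy bound.} Put $\epsilon_i=x_i^T(w-w_{i-1})$ and $F(z)=\E\ell'(v+z)$, where $v$ is standard Gaussian. Then $F(0)=0$, and $F'(z)=\E[v\ell'(v+z)]$ is continuous and positive. So $F(z)/z$ lies between two positive constants on bounded sets. As $\ell'$ is monotone, $\E\ell'(v+z)^2$ is also bounded there. Let $\tau$ be the first $n\ge N$ with $w_n\notin\Omega$. For $K$ large, \eqref{threepoint} and $\sum\eta_i^2<\infty$ give
\begin{equation}\label{energy}
\E D_\psi(w,w_{n\wedge\tau})+c\,\E\sum_{N<i\le n\wedge\tau}\eta_i\epsilon_i^2\le R .
\end{equation}
In particular, $\tau=\infty$ with probability at least $3/4$.

We may assume that $\eta_i\le1$ for $i>N$. Call a block $k\ge K$ \emph{long} if its step sizes sum to at least one. Cut each long block into consecutive \emph{pieces} whose step sizes sum to between $1$ and $3$. Every other block is a single piece. With $\zeta_i=\ell'(v_i+\epsilon_i)-F(\epsilon_i)$, define for each piece $J$
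\[
b_J=\Big(\sum_{i\in J,\,i\le\tau}\eta_i\epsilon_i^2\Big)^{1/2}+\max_{n\in J}\Big|\sum_{i\in J,\,i\le n\wedge\tau}\eta_i\zeta_i\Big| .
\]
Let $b_k^2$ be the sum of $b_J^2$ over the pieces of block $k$. By \eqref{energy} and Doob's inequality, $\E\sum_{k\ge K}b_k^2\le C$. So, with probability at least $1/2$, we have $\tau=\infty$ and $\sum_{k\ge K}b_k^2\le4C$. We work on this event.

\emph{The crossing fails.} Among the iterates of a piece or block, we count the one just before it. By the Cauchy--Schwarz inequality, the $\theta_n$ of a piece $J$ are within $Cb_J$ of one another, and hence so are the $w_n$. In a long block, each piece $J$ contains a time with $|\epsilon_i|\le b_J$. Thus all iterates of a long block $k$ satisfy $|u_k^T(w-w_n)|\le Cb_k$. As $\Omega$ is bounded, they satisfy
\begin{equation}\label{near}
|w_n^{(1)}-t|\le C(b_k+\delta_k).
\end{equation}

The convex hull of the $\theta_n$ of block $k$ is a segment parallel to $u_k$, of length $l_k$, say. Its projection $I_k$ onto the second axis has length at most $\delta_kl_k$. We claim that
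\begin{equation}\label{length}
l_k\le C(b_k+\delta_k)\quad\text{whenever }I_k\cap Z\ne\emptyset .
\end{equation}
A block that is not long is one piece, so the claim holds for it. For a long block, choose $u\in U$ with $\partial_2\psi(u)\in I_k$. Apply \eqref{mixed} and \eqref{near} to the two iterates at the ends of the segment. This gives $l_k\le2H^2(C(b_k+\delta_k)+\delta_kl_k)$, and \eqref{length} follows once $4H^2\delta_K\le1$.

By \eqref{length} and the Cauchy--Schwarz inequality,
\[
\Big|Z\cap\bigcup_{k\ge K}I_k\Big|\le C\sum_{k\ge K}\delta_k(b_k+\delta_k)\le C\Big(\sum_{k\ge K}\delta_k^2\Big)^{1/2}.
\]
For $K$ large this is less than $|Z|$. The union of the $I_k$ is an interval containing $\theta_N^{(2)}$, and it then misses a point of $Z$. So, with positive probability,
\[
|\theta_n^{(2)}-\partial_2\psi(w)|\ge\dist(\partial_2\psi(w),Z)>0\quad\text{for all }n\ge N.
\]
Since $\nabla\psi$ is continuous, this contradicts consistency at $w$.
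\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under cumulative excitation, the worst-case accuracy of SMD is limited by the form of its update. For smooth, strongly convex potentials and condition number $\kappa>3$, the best causal rule has mean-square error of order $n^{-2/(\kappa-1)}$. When the smallest eigenvalue is only guaranteed to grow like $n/\log^sn$ with $s>1$, the minimax error does not tend to zero. We have not determined the logarithmic factor at $\kappa=3$. Nor do we know whether the exact exponent can be attained with $O(p)$ memory, as opposed to the Gram matrix used in \eqref{optimal}.

\end{document}
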